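\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\newtheorem{Ex}{Example}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\DeclareMathOperator*{\Lim}{Lim}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Generalized Inverse Stackelberg Solutions for Nonconcave Differential Games with Many Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inverse Stackelberg differential games in which two or more followers play the open-loop Nash equilibrium preferred by the leader. The control sets are compact, the data are continuous, and the dynamics is Lipschitz in the state. We prove that a solution always exists in a class of generalized strategies. This class allows randomization, an initial message from each follower, and relaxed controls depending on a common fast variable. No concavity, linearity or separation of controls is assumed. The equilibrium payoffs of this class are exactly the limits of approximate equilibrium payoffs obtained with ordinary controls, finite lotteries of the followers and a deterministic nonanticipative strategy of the leader. We also give an existence criterion for generalized solutions without randomization and messages.
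\end{abstract}
{\small \noindent\textbf{Keywords:} inverse Stackelberg games; nonanticipative strategies; relaxed controls; cheap talk.

\vspace{6pt}\noindent\textbf{AMS Subject Classification.} 91A65, 91A23, 91A10, 49N70, 49J45.}

\section{Introduction}

This paper deals with the existence of optimal incentives in differential games. In an inverse Stackelberg game the leader commits to a rule that converts the followers' controls into his own control, and the followers then play the game created by this rule (see \cite{HLO}, \cite{Olsder}). In continuous time the rule may not use the future values of the controls.

For compact control sets such games are treated by means of punishment, as in the theory of positional games \cite{Kleimenov}. Averboukh and Baklanov \cite{AB} proved that a solution exists when there is one follower. The work closest to ours is the paper by Averboukh \cite{Av} on several followers playing a Nash equilibrium. Its Theorem~4 asserts existence in relaxed controls when the followers' payoffs are concave in the state and their running payoffs split in a special way. The difficulty is already visible when the leader has no influence. The problem then contains that of open-loop Nash equilibria, for which results such as \cite{Nowak} and \cite{Roubicek} require linear or nearly linear systems. In fact, the statement of \cite[Theorem~4]{Av} needs a restriction on the dynamics: Example~\ref{ex_lot} below satisfies its hypotheses and has no solution. Thus a general existence theorem requires a larger class of strategies.

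We introduce such a class and prove that a solution exists in it for every game with compact control sets, continuous data and Lipschitz dynamics (Theorem~\ref{th_exist}). The concavity and splitting conditions of \cite{Av}, and its assumption that the set of motions is closed, are all dropped. In this class the players may randomize, each follower sends the leader a costless message at the initial time, and the followers' relaxed controls depend on a common fast variable. Examples show that existence fails if the followers' lotteries, the fast variable or the messages are removed; we make no such claim about the leader's randomization. The extension creates no artificial payoffs. Its equilibrium payoffs are precisely the limits of $\varepsilon$-equilibrium payoffs of the original game, in which the leader is deterministic, nobody sends messages, and the followers use finite lotteries over ordinary controls (Theorem~\ref{th_char}). Without randomization and messages, a generalized solution exists as soon as the followers have an equilibrium for some strategy of the leader. For separated controls this holds in the strategy class of \cite{Av} itself (Theorem~\ref{th_det}).

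Several of the devices come from other problems. Simon and Zame \cite{SZ} obtained an outcome rule as a limit along equilibria of finite games. Costless messages restore existence in \cite{Manelli} and \cite{JSSZ}, and Theorem~\ref{th_char} has the same form as Manelli's result on signaling games. The fast variable is borrowed from homogenization \cite{Allaire} and plays the role of the correlation in \cite{Nowak}, \cite{HRR}. Measure-valued nonanticipative responses are due to Chentsov \cite{Chentsov}. Randomization yields optimal contracts for a single agent in \cite{KP}. The new points here are the passage to the limit in nonanticipative punishments of several randomizing followers, and the converse simulation of a generalized incentive by an ordinary one.

Section~\ref{sec_game} describes the strategies and contains the examples. The equilibrium payoffs are characterized in Section~\ref{sec_char}. The existence theorems are proved in Section~\ref{sec_exist}.

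\section{Differential Game with Many Followers}\label{sec_game}
\subsection{Ordinary Strategies}

Player $0$ is the leader and players $1,\ldots,n$ are the followers, $n\geq 2$. The control sets $P_0,\ldots,P_n$ are nonempty compact metric spaces, and each follower has at least two control values. Put $P=P_1\times\ldots\times P_n$. The state $x\in\mathbb{R}^d$ obeys
$$\dot{x}=f(t,x,u_0,u),\quad t\in[0,T],\quad x(0)=x_0,\quad u_0\in P_0,\quad u\in P,$$
and player $j$ maximizes
$$\sigma_j(x(T))+\int_0^Tg_j(t,x,u_0,u)\,dt.$$
The functions $f$, $g_j$, $\sigma_j$ are continuous, and $f$ is Lipschitz in $x$ uniformly in the other variables. These are our standing assumptions.

For a compact metric space $X$ let $\Delta(X)$ be the set of probabilities on $X$. Let $\cR(X)$ be the set of measures on $[0,T]\times X$ whose time marginal is Lebesgue measure. All spaces of measures carry the weak topology. We often use the following standard fact on relaxed controls (see \cite{Warga}).
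\begin{itemize}
\item[(F)] Let $W$ and $X$ be compact metric spaces. The measures on $W\times X$ with a given finite marginal on $W$ form a compact metrizable set. The integral of a bounded function, measurable on $W$ and continuous on $X$, is continuous on this set.
\end{itemize}
Put $H=\cR(P_0\times P)$. For $\eta\in H$ let $\eta^F\in\cR(P)$ be its marginal, and let $\eta|_t$ be its restriction to the time interval $[0,t]$. Both depend continuously on $\eta$. The measure $\eta$ determines a motion and payoffs by
$$x(t)=x_0+\int f(\tau,x(\tau),u_0,u)\,d\eta|_t,\qquad J_j(\eta)=\sigma_j(x(T))+\int g_j(\tau,x(\tau),u_0,u)\,d\eta.$$
By (F) and Gronwall's inequality, the functions $J_j$ are continuous on $H$.

Let $\cU_j$ be the set of measurable maps $[0,T]\to P_j$, and let $\cU=\cU_1\times\ldots\times\cU_n$. Controls that coincide almost everywhere are identified. A pair $(u_0,u)\in\cU_0\times\cU$ is identified with $dt\,\delta_{(u_0(t),u(t))}\in H$. A map between spaces of controls is \emph{nonanticipative} if, for each $t$, arguments that coincide on $[0,t]$ have images that coincide on $[0,t]$.

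\begin{De}
An \emph{ordinary $\varepsilon$-equilibrium} consists of a nonanticipative map $\alpha:\cU\to\cU_0$ and independent finitely supported lotteries on $\cU_1,\ldots,\cU_n$ such that no follower $i$ can raise his expected payoff by more than $\varepsilon$ by replacing his lottery with a control from $\cU_i$. The set of expected payoff vectors $c=(c_0,\ldots,c_n)$ of ordinary $\varepsilon$-equilibria is denoted by $\cC_\varepsilon$.
\end{De}

\subsection{Generalized Strategies}

Put $\Pi=[0,T]\times[0,1]$. A \emph{generalized control} of follower $i$ is a measurable map $\mu_i:\Pi\to\Delta(P_i)$. Denote the set of these by $\cM_i$, and put $\cM=\cM_1\times\ldots\times\cM_n$. A profile $\mu\in\cM$ generates the measure
$$\nu(\mu)(dt,du)=dt\int_0^1\mu_1(t,s,du_1)\ldots\mu_n(t,s,du_n)\,ds\ \in\cR(P).$$
The fast variable $s$ is the phase of a rapid cycle that lets the followers synchronize their switchings. Controls independent of $s$ are the mixed strategies of \cite{Av}.

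An \emph{action} of follower $i$ is a pair $a_i=(m_i,\mu_i)\in[0,1]\times\cM_i$. Here $m_i$ is a message, which is seen only by the leader and binds nobody. A \emph{generalized incentive strategy} is a map $\alpha$ from action profiles $a=(m,\mu)$ to $\Delta(H)$ with two properties:
\begin{itemize}
\item (feasibility) $\eta^F=\nu(\mu)$ for $\alpha[a]$-almost all $\eta$;
\item (nonanticipation) if $a$ and $a'$ have the same messages and their controls coincide up to time $t$, then $\eta|_t$ has the same law under $\alpha[a]$ and $\alpha[a']$.
\end{itemize}
As in the ordinary game, the leader may react to the current value of $u$.

Let $\omega=(\omega_1,\ldots,\omega_n)$ be uniformly distributed on $\Omega=[0,1]^n$. A \emph{lottery} of follower $i$ is a family of actions $a_i(\omega_i)=(m_i(\omega_i),\mu_i(\omega_i))$ such that $m_i(\omega_i)$ and $\mu_i(\omega_i,t,s)$ are Borel functions.

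\begin{De}\label{def_sol}
A generalized incentive strategy $\alpha$ and a profile of lotteries $a(\cdot)$ form an \emph{equilibrium} with payoff vector $c$ if
\begin{enumerate}
\item the map $\omega\mapsto\alpha[a(\omega)]$ is Lebesgue measurable, and $c_j=\E\int J_j\,d\alpha[a(\omega)]$ for $j=0,\ldots,n$;
\item for every follower $i$ and every action $a_i'$ the map $\omega_{-i}\mapsto\alpha[a_i',a_{-i}(\omega_{-i})]$ is Lebesgue measurable, and
$$\E\int J_i\,d\alpha[a_i',a_{-i}(\omega_{-i})]\leq c_i.$$
\end{enumerate}
The set of such vectors $c$ is denoted by $\cC$. A \emph{generalized inverse Stackelberg solution} is an equilibrium that maximizes $c_0$ over $\cC$.
\end{De}

As in \cite{Av}, the leader selects among the followers' equilibria, and no regularity of $\alpha$ with respect to the deviating control is required.

The next examples explain the choice of the followers' strategies. In all of them the initial state is zero, and unspecified payoff terms vanish.

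\begin{Ex}[lotteries]\label{ex_lot}
Let $T=1$, $P_1=P_2=[-1,1]$, $x=(y,z)$, and
$$\dot y=u_1-u_2,\quad \dot z=2y(u_1-u_2),\quad \sigma_1=-z,\quad\sigma_2=z.$$
The payoffs are linear and the set of motions is closed, so the hypotheses of \cite[Theorem~4]{Av} hold. For any generalized controls $z(1)=y(1)^2=(\xi_1-\xi_2)^2$, where the mean control $\xi_i\in[-1,1]$ is chosen freely by follower $i$. Without lotteries, a best reply gives follower $1$ the payoff $0$ and gives follower $2$ at least $1$. The sum of their payoffs is zero, so there is no equilibrium. The step that fails in the proof in \cite{Av} is the convexity of the values of the multivalued map used there.
\end{Ex}

\begin{Ex}[fast variable]\label{ex_fast}
Let $T=1$, $P_1=P_2=\{-1,1\}$, $\dot x=u_1$, $g_1=g_2=u_1u_2$ and $g_0=u_1u_2-x^2$. Every ordinary profile with $u_1=u_2$ is an equilibrium. Rapid switching shows that the supremum of the leader's payoff is $1$. Suppose that the controls do not depend on $s$, and let $\bar u_i(t)$ be their means. The payoff $1$ requires both $\bar u_1\bar u_2=1$ and $\bar u_1=0$ almost everywhere. Hence it is not attained, even with lotteries and messages.
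\end{Ex}

\begin{Ex}[messages]
Let $T=2$ and $P_0=P_1=P_2=[-1,1]$. Let $\chi_1$ and $\chi_2$ be continuous functions with integral $1$ that are positive on $(0,1)$ and $(1,2)$ respectively and vanish elsewhere. Put
\begin{gather*}
\dot x_1=\chi_2u_1,\quad\dot x_2=\chi_2u_2,\quad\dot x_3=\chi_1u_0,\\
\sigma_2=-\sigma_1=(x_1-x_2)^2,\quad\sigma_0=x_2x_3,\quad g_0=-\chi_1u_2^2.
\end{gather*}
The followers play a zero-sum game with value $1$, which the leader cannot affect. Follower $1$ can choose $x_1(2)=\E x_2(2)$. So in any equilibrium $x_2(2)$ has variance $1$, and hence mean $0$.

Suppose that there are no messages. Let follower $1$ play $0$. Let follower $2$ play a fair random sign on $[0,\delta]\cup(1,2]$ and $0$ elsewhere. Let the leader play $0$ until time $\delta$, and then the mean of $u_2$ over $[0,\delta]$. This equilibrium gives the leader $1-2\int_0^\delta\chi_1dt$, so his supremum is $1$. The payoff $1$ would require $u_2=0$ on $[0,1]$ almost surely. By nonanticipation $x_3(2)$ would then be independent of $x_2(2)$, and the payoff would be $0$. Thus the supremum is not attained.
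\end{Ex}

\section{Characterization of Equilibrium Payoffs}\label{sec_char}
\subsection{Auxiliary Statements}

Suppose that each $P_j$ is split into finitely many Borel cells, and let $A_j\subset P_j$ contain one point of each cell. For $v_0\in A_0$ and $v\in A=A_1\times\ldots\times A_n$ let $\eta(t;v_0,v)$ be the $\eta$-measure of the product of $[0,t]$ and the cell of $(v_0,v)$. Define $\nu(t;v)$ for $\nu\in\cR(P)$ in the same way. Put
$$\|\eta-\eta'\|=\max_{t,v_0,v}|\eta(t;v_0,v)-\eta'(t;v_0,v)|.$$

\begin{Lm}\label{lm_cells}
For every $\varepsilon>0$ there are partitions and a number $\theta>0$ such that $\|\eta-\eta'\|\leq\theta$ implies $|J_j(\eta)-J_j(\eta')|\leq\varepsilon$ for all $j$.
\end{Lm}
\begin{proof}
The $J_j$ are uniformly continuous on $H$. So it suffices to ensure $|\int\varphi\,d(\eta-\eta')|\leq\delta$ for some $\delta>0$ and finitely many continuous functions $\varphi$. Approximate each $\varphi$ uniformly within $\delta/(4T)$ by a step function that is constant on products of time intervals and cells. The integral of this step function is a fixed linear combination of finitely many numbers $\eta(t;v_0,v)$.
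\end{proof}

Write $\langle\varphi,p\rangle=\int\varphi\,dp$. Fix countable dense subsets $\Phi_i$ and $\Phi$ of the unit balls of $C(P_i)$ and $C[0,T]$. Enumerate the products $\chi(t)\varphi_1(u_1)\ldots\varphi_n(u_n)$ with $\chi\in\Phi$, $\varphi_i\in\Phi_i$ as $\phi_1,\phi_2,\ldots$ Then $\mathrm{d}(\nu,\nu')=\sum_l2^{-l}|\langle\phi_l,\nu-\nu'\rangle|$ metrizes $\cR(P)$.

The map $\nu(\cdot)$ is not jointly continuous for the weak convergence of controls. The next lemma replaces this continuity. It also transfers deviations from the limit back to the sequence. Its first step adapts the spectral approach to graph limits \cite{Szegedy}.

\begin{Lm}\label{lm_comp}
Let a finitely supported probability on $\cM_i$ be given for each follower $i$ and each $N\in\mathbb{N}$. Along a subsequence, there exist random controls $\mu_i^N(\omega_i)$ with these laws, Borel families $\mu_i(\omega_i,t,s)$, and nonanticipative maps $\Lambda_i^{r,N}:\cM_i\to\cM_i$, $r\in\mathbb{N}$, such that
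\begin{equation}\label{conv_path}
\lim_{N\to\infty}\E\,\mathrm{d}\bigl(\nu(\mu^N(\omega)),\nu(\mu(\omega))\bigr)=0
\end{equation}
and, for all $i$ and $b\in\cM_i$,
\begin{equation}\label{conv_dev}
\lim_{r\to\infty}\limsup_{N\to\infty}\E\,\mathrm{d}\bigl(\nu(\Lambda_i^{r,N}b,\mu^N_{-i}(\omega_{-i})),\nu(b,\mu_{-i}(\omega_{-i}))\bigr)=0.
\end{equation}
If all the given probabilities are carried by ordinary controls, then $\Lambda_i^{r,N}b$ does not depend on $s$. If they are all Dirac measures, then $\mu_i$ can be taken independent of $\omega_i$.
\end{Lm}
\begin{proof}
\emph{Step 1: choice of $\mu_i^N(\omega_i)$.} Take any representation of the given laws. For $\varphi\in\Phi_i$ define an operator $B=B^N_{i,\varphi}:L^2(\Pi)\to L^2[0,1]$ by
$$(Bw)(\omega_i)=\int_\Pi w(t,s)\langle\varphi,\mu_i^N(\omega_i,t,s)\rangle\,dt\,ds.$$
The operator $B^*B$ has finite rank and trace at most $T$, and it does not depend on the representation. Let $e_1,e_2,\ldots$ be an orthonormal basis of its eigenvectors with nonincreasing eigenvalues. The $l$-th eigenvalue is at most $T/l$. Put $\xi^N_{i,\varphi,l}=Be_l$. If $|w|\leq1$, then
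\begin{equation}\label{tail}
\Bigl\|Bw-\sum_{l\leq l_0}(w,e_l)_{L^2}\,\xi^N_{i,\varphi,l}\Bigr\|_{L^2}\leq T/\sqrt{l_0}.
\end{equation}
The random array $(\xi^N_{i,\varphi,l})_{\varphi,l}$ lies in the compact space $[-\sqrt T,\sqrt T]^{\Phi_i\times\mathbb{N}}$, and it is a one-to-one function of the control $\mu_i^N(\omega_i)$. Pass to a subsequence along which these arrays converge in law. By Skorokhod's representation theorem we may choose the representations so that the arrays converge for almost all $\omega_i$. Then each $\xi^N_{i,\varphi,l}$ converges in $L^2$. By (\ref{tail}), the set
$$K_{i,\varphi}=\{B^N_{i,\varphi}w:N\in\mathbb{N},\ |w|\leq1\}$$
is relatively compact in $L^2[0,1]$.

Fix a set $I$ of followers and functions $\varphi_j\in\Phi_j$. We claim that the functions
\begin{equation}\label{family}
F(\omega)=\int_\Pi w\prod_{j\in I}\langle\varphi_j,\mu_j^N(\omega_j)\rangle\,dt\,ds,\qquad N\in\mathbb{N},\quad|w|\leq1,
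\end{equation}
form a relatively compact subset of $L^2(\Omega)$. Indeed, as a function of one variable $\omega_j$, $j\in I$, each $F$ lies in $K_{j,\varphi_j}$. Hence averaging in $\omega_j$ over short dyadic intervals changes $F$ in $L^2(\Omega)$ by a uniformly small amount. Averaging in all the variables approximates the family uniformly by a bounded subset of a finite-dimensional space.

\emph{Step 2: the limit.} Let $Y_i$ be the set of probabilities on $[0,1]\times P_i$ with Lebesgue first marginal, and let $Y=Y_1\times\ldots\times Y_n$. Define $y^N:\Pi\to Y$ by
$$y_i^N(t,s)=d\omega_i\,\mu_i^N(\omega_i,t,s,du_i).$$
Let $\rho^N\in\cR(Y)$ be the image of $dt\,ds$ under $(t,s)\mapsto(t,y^N(t,s))$. Along a subsequence $\rho^N\to\rho$. A probability kernel with values in $Y$ can be realized by a uniform variable, so $\rho$ is the image of $dt\,ds$ under a Borel map $(t,s)\mapsto(t,y(t,s))$. Disintegration gives Borel families $\mu_i$ with
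$$y_i(t,s)=d\omega_i\,\mu_i(\omega_i,t,s,du_i)\quad\text{for almost all }(t,s).$$
In the case of Dirac measures the $y_i^N(t,s)$ lie in the closed set of product measures. Then so does $y_i(t,s)$ almost everywhere, and $\mu_i$ can be taken independent of $\omega_i$.

Let $\phi=\chi\varphi_1\ldots\varphi_n$ be one of the functions defining $\mathrm{d}$, and let $\psi_j\in C[0,1]$. The scalar product of $\langle\phi,\nu(\mu^N(\omega))\rangle$ and $\prod_j\psi_j(\omega_j)$ in $L^2(\Omega)$ equals
$$\int\chi(t)\prod_j\langle\psi_j\varphi_j,y_j\rangle\,\rho^N(dt,dy).$$
Hence $\langle\phi,\nu(\mu^N(\cdot))\rangle\to\langle\phi,\nu(\mu(\cdot))\rangle$ weakly in $L^2(\Omega)$. These functions have the form (\ref{family}), so the convergence is strong. This proves (\ref{conv_path}).

\emph{Step 3: deviations.} Let $\mathcal{K}_r$ be a finite continuous partition of unity on $Y$ whose supports have diameter at most $1/r$. For $b\in\cM_i$ and $\kappa\in\mathcal{K}_r$ put
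$$b_\kappa(t)=\frac{\int_0^1\kappa(y(t,s))b(t,s)\,ds}{\int_0^1\kappa(y(t,s))\,ds},\qquad
(\Lambda_i^{r,N}b)(t,s)=\sum_{\kappa\in\mathcal{K}_r}\kappa(y^N(t,s))\,b_\kappa(t).$$
If the denominator vanishes, $b_\kappa(t)$ is a fixed element of $\Delta(P_i)$. The value of $\Lambda_i^{r,N}b$ at time $t$ uses only $b(t,\cdot)$, so the map is nonanticipative. For ordinary controls $y^N$ does not depend on $s$, and neither does $\Lambda_i^{r,N}b$.

Put $F^{r,N}=\langle\phi,\nu(\Lambda_i^{r,N}b,\mu_{-i}^N(\cdot))\rangle$, $F=\langle\phi,\nu(b,\mu_{-i}(\cdot))\rangle$ and $\Psi(y)=\prod_{j\neq i}\langle\psi_j\varphi_j,y_j\rangle$. By (F), as $N\to\infty$ the scalar product of $F^{r,N}$ and $\prod_{j\neq i}\psi_j$ tends to
$$\sum_\kappa\int_\Pi\chi(t)\langle\varphi_i,b_\kappa(t)\rangle\,\kappa(y(t,s))\Psi(y(t,s))\,dt\,ds.$$
The corresponding scalar product for $F$ is the same sum with $b(t,s)$ in place of $b_\kappa(t)$. The two sums become equal if, in each term, $\Psi$ is replaced by its value at a point of the support of $\kappa$. Since $\Psi$ is uniformly continuous, their difference tends to $0$ as $r\to\infty$. All the $F^{r,N}$ have the form (\ref{family}), and on a compact subset of $L^2$ these scalar products generate the norm topology. Therefore $\lim_r\limsup_N\|F^{r,N}-F\|_{L^2}=0$, which gives (\ref{conv_dev}).
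\end{proof}

\subsection{Limits of Ordinary Equilibria}

We need three tools. First, fix a free ultrafilter on $\mathbb{N}$ and denote the limit along it by $\Lim$. This limit exists for every sequence in a compact metric space and commutes with continuous maps. It allows us to pass to the limit for all deviations at once.

Second, there are nonanticipative maps $\Gamma_k:\cR(P_i)\to\cU_i$ such that $\Gamma_k\beta\to\beta$ for every $\beta$. To obtain them, split $[0,T]$ into $k$ equal intervals and $P_i$ into finitely many cells of diameter at most $1/k$. On the first interval use a fixed point. On each later interval visit one point of every cell, for a time equal to the $\beta$-measure of this cell over the preceding interval.

Third, fix $\bar u_0\in P_0$. For $\nu\in\cR(P)$ and $\eta\in H$ let $t^*$ be the largest $t$ with $\eta^F|_t=\nu|_t$. Let $\Theta_\nu\eta$ equal $\eta$ up to time $t^*$ and $\delta_{\bar u_0}\otimes\nu$ afterwards. The time $t^*$ is upper semicontinuous in $\eta$, so the map $\Theta_\nu$ is Borel. We have $(\Theta_\nu\eta)^F=\nu$, and $\Theta_\nu\eta=\eta$ if $\eta^F=\nu$. Moreover, $(\Theta_\nu\eta)|_t$ depends only on $\nu|_t$ and $\eta|_t$.

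\begin{Lm}\label{lm_limit}
If $c^N\in\cC_{\varepsilon_N}$, $\varepsilon_N\to0$ and $c^N\to c$, then $c\in\cC$.
\end{Lm}
\begin{proof}
\emph{Step 1: the outcome.} Let $\alpha^N$ be the leader's strategy in the $N$-th $\varepsilon_N$-equilibrium, and put $\eta^N[u]=(\alpha^N[u],u)\in H$. Apply Lemma~\ref{lm_comp} to the followers' lotteries, writing $u_i^N(\omega_i)$ for $\mu_i^N(\omega_i)$. Along a further subsequence the laws of $(\omega,\eta^N[u^N(\omega)])$ converge to a measure $Q=d\omega\,q(\omega,d\eta)$, where $q$ is a Borel kernel. Then $\int J_j\,dQ=c_j$. By (F) and (\ref{conv_path}) we have $\int\mathrm{d}(\eta^F,\nu(\mu(\omega)))\,dQ=0$.

For $m\in[0,1]$ put $Q_i(m)=d\omega_{-i}\,q((m,\omega_{-i}),d\eta)$. Let $D_r(\cdot)$ denote the dyadic interval or cube of side $2^{-r}$ containing a given point. Let $G_i$ be the set of those $m$ for which
\begin{itemize}
\item the average of $Q_i(\cdot)$ over $D_r(m)$ tends to $Q_i(m)$ as $r\to\infty$;
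\item $\eta^F=\nu(\mu_i(m),\mu_{-i}(\omega_{-i}))$ holds $Q_i(m)$-almost surely.
\end{itemize}
By the martingale convergence theorem and Fubini's theorem, $G_i$ has full measure.

\emph{Step 2: the punishments.} For $m\in G_i$ and $b\in\cM_i$ let $\tau=\tau_i(m,b)$ be the largest time up to which $b$ coincides with $\mu_i(m)$. Consider the following deviation from the $N$-th $\varepsilon_N$-equilibrium. Follower $i$ draws $\omega_i$ uniformly from $D_r(m)$. He plays $u_i^N(\omega_i)$ on $[0,\tau]$ and $\Gamma_k\Lambda_i^{r,N}b$ on $(\tau,T]$. Let $\lambda^{r,N,k}_{i,m,b}$ be the resulting law of $(\omega_{-i},\eta)$, and put
$$\lambda_{i,m,b}=\Lim_r\,\Lim_N\,\Lim_k\,\lambda^{r,N,k}_{i,m,b}.$$
The marginal of this measure in $\omega_{-i}$ is Lebesgue measure. It has the following properties.
\begin{itemize}
\item[(a)] $\int J_i\,d\lambda_{i,m,b}\leq c_i$.
\item[(b)] If $b=b'$ up to time $t$, then $(\omega_{-i},\eta|_t)$ has the same law under $\lambda_{i,m,b}$ and $\lambda_{i,m,b'}$.
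\item[(c)] $\lambda_{i,m,\mu_i(m)}=Q_i(m)$.
\item[(d)] $\eta^F=\nu(b,\mu_{-i}(\omega_{-i}))$ holds $\lambda_{i,m,b}$-almost surely.
\end{itemize}
Property (a) holds because the deviation yields at most $c_i^N+\varepsilon_N$. In (b), the times $\tau_i(m,b)$ and $\tau_i(m,b')$ are either equal or both at least $t$. In each case the two deviations coincide on $[0,t]$. So (b) holds before the passage to the limit, and it is preserved because $\eta\mapsto\eta|_t$ is continuous. In (c) we have $\tau=T$. By (F), the limit in $N$ is the average of $Q_i(\cdot)$ over $D_r(m)$, and (c) follows from $m\in G_i$.

On $[0,\tau]$ the equality in (d) follows from (b), (c) and the definition of $G_i$. For the remaining times take a continuous function $\phi$ and consider
$$\Bigl|\int_{(\tau,T]\times P}\phi\,d\bigl(\eta^F-\nu(b,\mu_{-i}(\omega_{-i}))\bigr)\Bigr|.$$
By (F), $\nu(\Gamma_k\beta,u_{-i})\to\nu(\beta,u_{-i})$ for fixed $\beta$ and fixed ordinary controls $u_{-i}$. Together with (\ref{conv_dev}), this shows that the integral of the displayed function with respect to $\lambda^{r,N,k}_{i,m,b}$ has iterated limit $0$. The function is measurable in $\omega_{-i}$ and continuous in $\eta$. So by (F) it vanishes $\lambda_{i,m,b}$-almost surely. A countable dense set of functions $\phi$ gives (d).

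\emph{Step 3: the incentive strategy.} The leader reads any message outside $G_i$ as a fixed point of $G_i$. Hence it suffices to consider message profiles $m\in G_1\times\ldots\times G_n$. Put
$$\alpha_i[m,b]=\Lim_l\ \lambda_{i,m_i,b}\bigl(\eta\in\cdot\mid\omega_{-i}\in D_l(m_{-i})\bigr)\in\Delta(H).$$
For fixed $m_i$ and $b$, martingale convergence shows that this is a version of the conditional law of $\eta$ given $\omega_{-i}=m_{-i}$. By (b), it is nonanticipative in $b$ for \emph{every} $m$. Call $m$ \emph{$i$-regular} if $\alpha_i[m,\mu_i(m_i)]=q(m)$. By (c), for each $m_i\in G_i$ this is the case for almost all $m_{-i}$.

Let $a=(m,b)$ with $b\in\cM$. If $b\neq\mu(m)$, the \emph{first deviator} is the least $i$ that minimizes $\tau_i(m_i,b_i)$. Put $\hat\alpha[a]=\alpha_i[m,b_i]$ if there is a first deviator $i$ and $m$ is $i$-regular. Put $\hat\alpha[a]=q(m)$ otherwise.

The map $\hat\alpha$ is nonanticipative. Indeed, let $b=b'$ up to time $t$. If both coincide with $\mu(m)$ up to $t$, then in both cases $\eta|_t$ has the same law as under $q(m)$. If not, they have the same first deviator $i$, and the claim follows from the nonanticipation of $\alpha_i$.

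Finally, let $\alpha[a]$ be the image of $\hat\alpha[a]$ under $\Theta_{\nu(b)}$. Then $\alpha$ is feasible and nonanticipative. Let follower $i$ use the lottery $a_i(\omega_i)=(\omega_i,\mu_i(\omega_i))$. By Step~1, $\alpha[a(\omega)]=q(\omega)$ almost everywhere, so the payoff vector is $c$. For any action $(m_i,b_i)$ with $m_i\in G_i$, regularity and (d) give
$$\alpha[(m_i,b_i),a_{-i}(\omega_{-i})]=\alpha_i[(m_i,\omega_{-i}),b_i]\quad\text{for almost all }\omega_{-i}.$$
This map is therefore Lebesgue measurable. The payoff of the deviation is $\int J_i\,d\lambda_{i,m_i,b_i}$, which is at most $c_i$ by (a).
\end{proof}

\subsection{Approximation of Generalized Equilibria}

We now prove the converse. The leader will run the generalized game as a model, in the spirit of control with a guide \cite{KS}. He monitors the followers by a statistical test, as in \cite{Radner}, and obtains his randomness from a jointly controlled lottery \cite{AM}. The response of the model becomes available only after a delay, and by then the followers' controls may have changed. For this reason the delay is measured separately for each value of $u$, by the time that the followers spend at this value.

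\begin{Lm}\label{lm_approx}
If $c\in\cC$, then $c\in\cl\cC_\varepsilon$ for every $\varepsilon>0$.
\end{Lm}
\begin{proof}
Let $\alpha$ and $a_i(\omega_i)=(m_i(\omega_i),\mu_i(\omega_i))$ form an equilibrium with payoff vector $c$. The sets $\cC_\varepsilon$ increase with $\varepsilon$. So it suffices to construct, for each $\varepsilon>0$, an ordinary $3\varepsilon$-equilibrium whose payoffs are within $2\varepsilon$ of $c$.

Take the partitions and $\theta$ from Lemma~\ref{lm_cells}, and let $\delta>0$ be small. The constants in $O(\delta)$ depend only on the game and the partitions. For a signed measure on $P_i$, $|\cdot|$ denotes the $\ell^1$-norm of its vector of cell masses.

\emph{Step 1: the followers' lotteries.} Step functions on dyadic grids with rational values in $\Delta(A_i)$ form a countable dense subset of $L^1(\Pi;\Delta(A_i))$. Hence there are an integer $R$ and, for each $i$, finitely many disjoint Borel sets $\Omega_i^k\subset[0,1]$ and functions $\bar\mu_i^k:\Pi\to\Delta(A_i)$ with the following properties. The sets have positive measure and total measure at least $1-\delta$. The functions are constant on the rectangles of the uniform $R\times R$ grid, and
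\begin{equation}\label{step}
\int_\Pi|\mu_i(\omega_i)-\bar\mu_i^k|\,dt\,ds\leq\delta\quad\text{for all }\omega_i\in\Omega_i^k.
\end{equation}
For a profile of labels $k=(k_1,\ldots,k_n)$ put $\Omega^k=\prod_i\Omega_i^{k_i}$.

Let $L$ be a large multiple of $R$ with $h=T/L\leq\delta$. Put $t_l=lh$ and $I_l=(t_{l-1},t_l]$. Split $I_l$ into $R$ equal \emph{slots} $I_{l,r}$, and split $[0,1]$ into $R$ equal intervals $S_r$. Let $\bar\mu_i^k(l,r)$ be the value of $\bar\mu_i^k$ on $I_l\times S_r$.

Follower $i$ draws a label $k_i$ with probability proportional to the measure of $\Omega_i^{k_i}$. Independently he draws a uniform residue $z_i$ modulo an integer $Z$, which is chosen in Step~3. On $I_1$ he plays a control that encodes $(k_i,z_i)$; this is possible because $P_i$ has two distinct points. On each later slot $I_{l,r}$ he holds a point of $A_i$ drawn independently from $\bar\mu_i^{k_i}(l,r)$. This is a finite lottery on $\cU_i$.

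\emph{Step 2: monitoring.} Let the followers use arbitrary controls $u\in\cU$. At time $t_1$ the leader decodes the pairs $(k_i,z_i)$, reading any control that is not a code as a fixed pair. Let $e_i(l,r)\in\Delta(A_i)$ list the fractions of the slot $I_{l,r}$ that $u_i$ spends in the cells. Follower $i$ is \emph{flagged} at the first step $l\geq2$ for which
$$\max_r\Bigl|\sum_{l'=2}^lh\bigl(e_i(l',r)-\bar\mu_i^{k_i}(l',r)\bigr)\Bigr|>\delta/R,$$
and at all later steps.

The leader records a word $w_i$ of length $L$. Its $l$-th letter is $*$ if $i$ is not flagged at step $l$. Otherwise it is the list $(e_i(l,r))_{r\leq R}$, with entries rounded to a fixed finite $\delta$-net of $\Delta(A_i)$. This letter is known at time $t_l$. For a word $w$ define $b_i(\omega_i,w)\in\cM_i$ as follows. On $I_l\times S_r$ it equals $\mu_i(\omega_i)$ if the $l$-th letter is $*$, and it equals the $r$-th entry of this letter otherwise.

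\emph{Step 3: the model.} For $\eta\in H$ define $\zeta(\eta)=(\zeta_1,\ldots,\zeta_L)$ by letting $\zeta_l(v_0,v)$ be the number $\eta(t_l;v_0,v)-\eta(t_{l-1};v_0,v)$ rounded down to a multiple of $\delta/L$. This Borel map takes finitely many values.

Let $p(k)$ be the law of $\zeta(\eta)$ when $\omega$ is uniform on $\Omega^k$ and $\eta$ is drawn from $\alpha[a(\omega)]$. Let $\tilde p_i(\omega_i,k_{-i},w)$ be its law when $\omega_{-i}$ is uniform on $\prod_{j\neq i}\Omega_j^{k_j}$ and $\eta$ is drawn from
\begin{equation}\label{model}
\alpha\bigl[(m_i(\omega_i),b_i(\omega_i,w)),a_{-i}(\omega_{-i})\bigr].
\end{equation}
Let $w^*$ be the word consisting only of stars. By Fubini's theorem, the mean of $\tilde p_i(\omega_i,k_{-i},w^*)$ over $\omega_i\in\Omega_i^{k_i}$ is $p(k)$. The mean of a bounded finite-dimensional random vector belongs to the convex hull of its values. Hence there is a finitely supported probability $\gamma_{i,k_i}$ on $\Omega_i^{k_i}$ such that the laws
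$$p_i(k,w)=\int\tilde p_i(\omega_i,k_{-i},w)\,\gamma_{i,k_i}(d\omega_i)$$
satisfy $p_i(k,w^*)=p(k)$ for all $k_{-i}$ simultaneously. By nonanticipation, the law of $(\zeta_1,\ldots,\zeta_l)$ under $p_i(k,w)$ depends on $w$ only through its first $l$ letters.

At time $t_l$ the leader draws $\zeta_l$ from its conditional law given $\zeta_1,\ldots,\zeta_{l-1}$. He uses $p(k)$ if nobody has been flagged so far. Otherwise he uses $p_i(k,w_i)$, where $i$ is the follower flagged first (the least such index). After a history of probability zero he takes a fixed value. If no follower other than $i$ is ever flagged, the resulting sequence $\zeta$ has law $p_i(k,w_i)$.

There are finitely many situations in which a draw can be made. So all the draws can be made in advance, independently, as a random table with finitely many possible values. Choose $Z$ so that some function of a uniform residue modulo $Z$ has a law within $\delta$, in total variation, of the law of this table. The leader obtains his table by applying this function to $z_1+z_2$. Now $\zeta_l$ is a deterministic function of the controls on $[0,t_l]$.

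\emph{Step 4: the leader's control.} The leader keeps one tape for each $v\in A$. At time $t_l$ he appends to tape $v$, for each $v_0\in A_0$, a half-open segment of length $\zeta_l(v_0,v)$ marked $v_0$. Let $\ell_v(t)$ be the time spent by $u$ in the cell of $v$ during $[0,t]$. When $u(t)$ lies in this cell, the leader plays the mark at position $\ell_v(t)-K_0\delta$ of tape $v$. If this position is negative or has not been written before time $t$, he plays $\bar u_0$. The constant $K_0$ is specified below. This defines a nonanticipative map $\cU\to\cU_0$. Denote the resulting element of $H$ by $\hat\eta$.

\emph{Step 5: comparison with the model.} Fix a follower $i$ and any $u_i\in\cU_i$. This fixes $k_i$, $z_i$ and $w_i$. Let the other followers use their lotteries. Consider the event $\mathcal{G}$ that none of them is flagged and that, for all $l\geq2$ and $v\in A$,
$$\Bigl|\ell_v(t_l)-\ell_v(t_1)-\frac hR\sum_{l'=2}^l\sum_{r=1}^Re_i(l',r)(v_i)\prod_{j\neq i}\bar\mu_j^{k_j}(l',r)(v_j)\Bigr|\leq\delta.$$
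This event depends only on their labels and their draws on the slots. Given the labels, it is implied by bounds on the partial sums of several sequences of independent centered variables. Each sequence has total variance at most $Th$. The number of sequences and the bounds do not depend on $L$. By Kolmogorov's inequality we can choose $L$ so that $\mathcal{G}$ has probability at least $1-\delta$ for all $i$ and $u_i$.

Let $\omega\in\Omega^k$ and $\nu=\nu(b_i(\omega_i,w_i),\mu_{-i}(\omega_{-i}))$. We claim that on $\mathcal{G}$
\begin{equation}\label{occup}
|\ell_v(t_l)-\nu(t_l;v)|=O(\delta)\quad\text{for all }l\text{ and }v.
\end{equation}
To see this, make three changes in $\nu(t_l;v)$. Replacing each $\mu_j(\omega_j)$, including $\mu_i(\omega_i)$, by $\bar\mu_j^{k_j}$ costs at most $n\delta$ by (\ref{step}). Replacing the rounded letters by $e_i$ costs at most $T\delta$. Replacing $\bar\mu_i^{k_i}$ by $e_i$ at the unflagged steps $l'\geq2$ costs at most $2\delta$. Indeed, for each $r$ the other factors are constant on each of $R$ blocks of consecutive steps, and the sum of the differences within a block is at most $2\delta/R$ by Step~2. The interval $I_1$ contributes at most $\delta$. Now (\ref{occup}) follows from the definition of $\mathcal{G}$.

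Suppose that $\mathcal{G}$ occurs and that the sequence $\zeta$ used by the leader has positive probability under $p_i(k,w_i)$. By feasibility, $\zeta$ is the rounding of a measure whose marginal is a $\nu$ of the above form. By (\ref{occup}), the length of tape $v$ after step $l$ differs from $\ell_v(t_l)$ by at most $K_1\delta$, where $K_1$ does not depend on $K_0$. Take $K_0=K_1+2$. For $t\in I_{l+1}$ we have $\ell_v(t)\leq\ell_v(t_l)+\delta$, so every nonnegative position is written before it is needed.

Thus, while $u$ is in the cell of $v$, the leader waits for a total time $K_0\delta$ and then reads tape $v$ at unit speed. By time $t_l$ he has read all but $O(\delta)$ of the part written at steps $1,\ldots,l$, and nothing beyond it. Therefore
$$\hat\eta(t_l;v_0,v)=\sum_{l'\leq l}\zeta_{l'}(v_0,v)+O(\delta).$$
It follows that $\|\hat\eta-\eta\|=O(\delta)$ for \emph{every} $\eta$ with $\zeta(\eta)=\zeta$. For small $\delta$, Lemma~\ref{lm_cells} gives
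\begin{equation}\label{close}
|J_j(\hat\eta)-J_j(\eta)|\leq\varepsilon\quad\text{for all }j\text{ and all }\eta\text{ with }\zeta(\eta)=\zeta.
\end{equation}

\emph{Step 6: the payoffs.} At least one of the followers $1$, $2$ differs from $i$. Hence $z_1+z_2$ is uniform and independent of the labels and of the draws on the slots. Given these data, on $\mathcal{G}$ the law of $\zeta$ is within $\delta$ of $p_i(k,w_i)$. Further, drawing $k_{-i}$ and then a uniform point of $\prod_{j\neq i}\Omega_j^{k_j}$ gives a law within $n\delta$ of Lebesgue measure. So by (\ref{close}) the expected payoff of $u_i$ is at most
$$\varepsilon+O(\delta)+\int\Bigl(\E\int J_i\,d\alpha\bigl[(m_i(\omega_i),b_i(\omega_i,w_i)),a_{-i}(\omega_{-i})\bigr]\Bigr)\gamma_{i,k_i}(d\omega_i).$$
By Definition~\ref{def_sol}, this is at most $c_i+\varepsilon+O(\delta)$.

Now let $u_i$ also be drawn from its lottery. With probability $1-O(\delta)$ the event $\mathcal{G}$ occurs and $i$ is not flagged. In this case $p_i(k,w_i)=p(k)$. By (\ref{close}) and the definition of $p(k)$, the expected payoff of each player $j$ is within $\varepsilon+O(\delta)$ of $c_j$. A sufficiently small $\delta$ completes the proof.
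\end{proof}

Lemmas~\ref{lm_limit} and~\ref{lm_approx} give the two inclusions in the following statement.

\begin{Th}\label{th_char}
Under the standing assumptions,
$$\cC=\bigcap_{\varepsilon>0}\cl\cC_\varepsilon.$$
In particular, $\cC$ is compact. An equilibrium is a generalized inverse Stackelberg solution if and only if its payoff vector maximizes $c_0$ over this intersection.
\end{Th}

\section{Existence of Generalized Inverse Stackelberg Solution}\label{sec_exist}
\subsection{General Case}

\begin{Lm}\label{lm_nonempty}
The set $\cC_\varepsilon$ is nonempty for every $\varepsilon>0$.
\end{Lm}
\begin{proof}
Apply Lemma~\ref{lm_cells} with $\varepsilon/2$. Let the leader always play $\bar u_0$. Split $[0,T]$ into equal intervals of length $h$. Restrict follower $i$ to the $A_i$-valued controls that are constant on these intervals. By Nash's theorem, this finite game has an equilibrium in lotteries.

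Let $u_i\in\cU_i$. Define a random restricted control $u_i'$ by drawing its values independently on the intervals. On each interval, the probability of a point of $A_i$ is the fraction of time that $u_i$ spends in its cell. Fix restricted controls $u_{-i}$, and let $\eta,\eta'\in H$ correspond to $u_i$ and $u_i'$. At the grid times, the differences $\eta(t;v_0,v)-\eta'(t;v_0,v)$ are partial sums of independent centered variables with total variance at most $Th$. Between grid times they change by at most $h$. By Kolmogorov's inequality, the probability that $\|\eta-\eta'\|>\theta$ tends to $0$ with $h$, uniformly in $u_i$ and $u_{-i}$. So for small $h$ the control $u_i$ yields at most $\varepsilon$ more than $u_i'$, and $u_i'$ yields no gain.
\end{proof}

\begin{Th}\label{th_exist}
Let there be $n\geq2$ followers, each with at least two control values. Assume that the control sets are compact metric spaces, that $f$, $g_j$, $\sigma_j$ are continuous, and that $f$ is uniformly Lipschitz in $x$. Then the following statements hold.
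\begin{enumerate}
\item The game has a generalized inverse Stackelberg solution.
\item The payoff vector $c^*$ of any such solution satisfies
$$c_0^*=\lim_{\varepsilon\downarrow0}\,\sup\{c_0:c\in\cC_\varepsilon\}.$$
\item For every $\varepsilon>0$ there is an ordinary $\varepsilon$-equilibrium whose payoffs are within $\varepsilon$ of $c^*$.
\end{enumerate}
\end{Th}
\begin{proof}
By Lemma~\ref{lm_nonempty}, the sets $\cl\cC_\varepsilon$ form a nested family of nonempty compact subsets of $\mathbb{R}^{n+1}$. Their intersection is therefore nonempty and compact. The maximum of $c_0$ over it is the limit of the maxima over $\cl\cC_\varepsilon$. By Theorem~\ref{th_char} this intersection is $\cC$, which gives all three statements.
\end{proof}

\subsection{Case of Deterministic Strategies}

We now remove the messages and all randomization. Follower $i$ chooses $\mu_i\in\cM_i$. The leader chooses a nonanticipative map $\alpha:\cM\to H$ with $\alpha[\mu]^F=\nu(\mu)$. The pair $(\alpha,\mu)$ is a \emph{deterministic $\varepsilon$-equilibrium} if
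$$J_i(\alpha[b,\mu_{-i}])\leq J_i(\alpha[\mu])+\varepsilon\quad\text{for all followers }i\text{ and all }b\in\cM_i.$$
For $\varepsilon=0$ we call it a deterministic equilibrium. A \emph{deterministic solution} maximizes the leader's payoff among deterministic equilibria.

In the class used in \cite[Section~4]{Av}, follower $i$ chooses $\beta_i\in\cR(P_i)$, and the leader chooses a nonanticipative map from such profiles to $\cR(P_0)$. At each time the system is driven by the product of these $n+1$ probabilities.

\begin{Th}\label{th_det}
Let the standing assumptions hold.
\begin{enumerate}
\item A deterministic solution exists if and only if a deterministic equilibrium exists.
\item Suppose that, for some $\bar u_0\in P_0$, the function $\mu_i\mapsto J_i(\delta_{\bar u_0}\otimes\nu(\mu))$ is quasiconcave for every follower $i$ and every $\mu_{-i}$. Then a deterministic solution exists.
\item Suppose that the controls are separated, that is, $f=\sum_{l=0}^nf_l(t,x,u_l)$ and $g_j=\sum_{l=0}^ng_{j,l}(t,x,u_l)$ for all $j$. Then statements 1 and 2 also hold for equilibria and solutions in the class of \cite{Av}.
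\end{enumerate}
\end{Th}
\begin{proof}
Let $(\alpha^N,\mu^N)$ be deterministic $\varepsilon_N$-equilibria, where $0\leq\varepsilon_N\to0$, and let their payoff vectors tend to $c$. We first show that $c$ is the payoff vector of a deterministic equilibrium.

Lemma~\ref{lm_comp} gives a profile $\mu\in\cM$ and maps $\Lambda_i^{r,N}$. We may assume that $\alpha^N[\mu^N]\to\eta^*$. Then $(\eta^*)^F=\nu(\mu)$ and $J_j(\eta^*)=c_j$. For $b\in\cM_i$ let $\tau$ be the largest time up to which $b=\mu_i$. Let $b^{r,N}$ equal $\mu_i^N$ up to $\tau$ and $\Lambda_i^{r,N}b$ afterwards. Put
$$\eta_i[b]=\Lim_r\,\Lim_N\,\alpha^N[b^{r,N},\mu_{-i}^N].$$
As in Step~2 of Lemma~\ref{lm_limit}, we have $J_i(\eta_i[b])\leq c_i$, the map $\eta_i[\cdot]$ is nonanticipative, and $\eta_i[\mu_i]=\eta^*$. The last two facts give $\eta_i[b]^F=\nu(b,\mu_{-i})$ up to time $\tau$, and (\ref{conv_dev}) gives this equality after $\tau$. Put $\alpha[\mu]=\eta^*$. For a profile $b\neq\mu$ with first deviator $i$, put $\alpha[b]=\Theta_{\nu(b)}\eta_i[b_i]$. As in Step~3 of that lemma, $\alpha$ is feasible and nonanticipative. So $(\alpha,\mu)$ is a deterministic equilibrium with payoff vector $c$.

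Taking $\varepsilon_N=0$, we see that the set of deterministic equilibrium payoffs is compact. This proves statement 1.

For statement 2 it now suffices to find a deterministic $\varepsilon$-equilibrium for each $\varepsilon>0$. Take the partitions and $\theta$ from Lemma~\ref{lm_cells}, and a uniform time grid of step $h\leq\theta$. Let $\alpha[\mu]=\delta_{\bar u_0}\otimes\nu(\mu)$. Restrict follower $i$ to the $\Delta(A_i)$-valued controls that do not depend on $s$ and are constant on the grid intervals. The strategy sets are then finite-dimensional, convex and compact. Each payoff is continuous, and it is quasiconcave in the player's own control. By Kakutani's theorem the restricted game has a Nash equilibrium $\mu$. For $b\in\cM_i$ define a restricted control $b'$ by averaging the cell masses of $b$ over $s$ and over each grid interval. The measures $\alpha[b,\mu_{-i}]$ and $\alpha[b',\mu_{-i}]$ have the same cumulative cell masses at the grid times. Hence $\|\alpha[b,\mu_{-i}]-\alpha[b',\mu_{-i}]\|\leq h$, and $b$ gains at most $\varepsilon$.

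In statement 3 the payoffs depend only on the marginals of $\eta$ on the sets $[0,T]\times P_l$. We show that the two classes have the same equilibrium payoffs. Let a bar denote averaging in $s$. An equilibrium $(\alpha',\beta)$ in the class of \cite{Av} becomes a deterministic equilibrium if we let $\alpha[b]$ be the product, at each time, of $\alpha'[\bar b]$ and $\nu(b)$.

Conversely, let $(\alpha,\mu)$ be a deterministic equilibrium. For $\beta_i\in\cR(P_i)$ let $\tilde\beta_i\in\cM_i$ equal $\mu_i$ until the largest time up to which $\beta_i=\bar\mu_i$, and equal $\beta_i$ afterwards. The map $\beta_i\mapsto\tilde\beta_i$ is nonanticipative, preserves averages in $s$, and takes $\bar\mu_i$ to $\mu_i$. Let $\alpha'[\beta]$ be the marginal of $\alpha[\tilde\beta]$ on $[0,T]\times P_0$. Then $(\alpha',\bar\mu)$ is an equilibrium in the class of \cite{Av} with the same payoffs.
\end{proof}

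The hypothesis of statement 2 holds, for instance, if for a single value $\bar u_0$ and all followers $i$
$$f(t,x,\bar u_0,u)=f^1(t)x+f^2(t,u),\qquad g_i(t,x,\bar u_0,u)=g_i^0(t,x,u_{-i})+g_i^1(t,u),$$
where all terms are continuous and $\sigma_i$, $g_i^0$ are concave in $x$. Indeed, the motion is then affine in $\mu_i$, so $J_i$ is concave in $\mu_i$. This covers the payoffs of \cite[Theorem~4]{Av} when the dynamics has this affine form. Example~\ref{ex_lot} shows that the condition on the dynamics cannot simply be omitted. Example~\ref{ex_fast} shows that, without separation of controls, the fast variable is needed even in the affine case.

\end{document}
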